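\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,bm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\bY}{\bm Y}
\newcommand{\bU}{\bm U}
\newcommand{\bV}{\bm V}
\newcommand{\bT}{\bm T}
\newcommand{\bS}{\bm S}
\newcommand{\bx}{\bm x}
\newcommand{\bp}{\bm p}
\newcommand{\cC}{\mathcal C_{R,M}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{On the accuracy of the margins needed to estimate a conditional copula under a simplifying assumption}
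\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the simplifying assumption, a bivariate conditional copula can be estimated at the parametric rate when the conditional margins are estimated at a rate faster than $n^{-1/4}$. With many covariates, such a rate is out of reach. We determine how accurate the margins have to be when the copula links the consecutive responses of a pair-copula construction, namely a stationary Markov chain of length $m$. The copula is nonparametric, the covariate is arbitrary, and the estimated margins have an arbitrary error of size $\eps$. For an open and dense set of smooth copulas, the local minimax rate for smooth linear functionals of the copula is $n^{-1/2}+\eps^q$, where $q=\max(2,\lceil m/2\rceil)$. The copula itself is estimated uniformly at the same rate, up to a loss in the exponent which tends to zero with increasing smoothness and which cannot be avoided altogether. The rate $n^{-1/4}$ is thus necessary for these functionals with up to four responses, but not with five or more. In a single long series, any polynomial rate suffices. The Gaussian copula is an exception: there, the error is at least of order $\eps^2$ for every $m$.

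\noindent\textbf{Keywords:} Copula-based Markov model; Curse of dimensionality; Higher-order orthogonality; Minimax rate; Pair-copula construction; Pseudo-observations.
\end{abstract}

\section{Introduction}

Let $\bY=(Y_1,\dots,Y_m)$ be a vector of $m\ge2$ responses and let $X$ be a covariate. Suppose that the conditional margins $F_j(y|x)=\Pr(Y_j\le y\mid X=x)$ are continuous in $y$. The variables $U_j=F_j(Y_j|X)$ are then uniform on $(0,1)$, and the distribution function of $\bU=(U_1,\dots,U_m)$ given $X=x$ is the conditional copula of $\bY$. The \emph{simplifying assumption} states that this copula is the same for every $x$, that is, that $\bU$ is independent of $X$.

In a pair-copula construction, the law of $\bU$ is assembled from bivariate copulas. The basic construction for serial and longitudinal data is the stationary Markov chain, in which $\bU$ has density
\begin{equation}\label{eq:chain}
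c(u_1,u_2)\,c(u_2,u_3)\cdots c(u_{m-1},u_m),
\end{equation}
where $c$ is the density of a bivariate copula $C$ \citep{DNO92,CF06}. This is a D-vine with a single pair-copula, truncated after its first tree. For $m=2$, it imposes nothing but absolute continuity. Our aim is to estimate $C$ nonparametrically from a sample of size $n$.

Since the $F_j$ are unknown, inference starts from estimates $\hat F_j$ and from the pseudo-observations $V_j=\hat F_j(Y_j|X)$. \citet{HS15} conjectured that the pair-copulas of a simplified vine can be estimated at the rate $n^{-1/2}$, however many conditioning variables there are. \citet{GOV15} gave high-level conditions for this rate and verified them in location-scale models. The first fully nonparametric result is due to \citet{PS18}. For $m=2$ and a scalar covariate, they showed that the empirical copula of the pseudo-observations behaves as if the margins were known, provided that the $\hat F_j$ are sufficiently smooth and that
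\begin{equation}\label{eq:quarter}
\sup_{x,y}|\hat F_j(y|x)-F_j(y|x)|=o_{\mathbb P}(n^{-1/4}).
\end{equation}
See \citet{NO23} for a general treatment of such pseudo-observations.

The reason for \eqref{eq:quarter} is that taking ranks removes the first-order effect of an error $\eps$ in the margins and leaves a bias of order $\eps^2$. This is also where the curse of dimensionality enters. The best rate for margins of smoothness $s$ in $d$ covariates is $n^{-s/(2s+d)}$, so that \eqref{eq:quarter} requires $d<2s$. Accordingly, \citet[Section~3.4]{PS18} consider fully nonparametric estimation to be infeasible in high dimensions. They leave the case of more than two responses aside.

Is \eqref{eq:quarter} needed? The next two examples suggest different answers.

\begin{example}\label{ex:gauss}
Let $C$ be Gaussian and suppose that, on the scale of normal scores, the errors in the margins are shifts $\Delta_j(X)$ of size $\eps$. If the vector of shifts is normally distributed, all it does is add its covariance matrix to that of the scores. A change of order $\eps^2$ in $C$ then goes unnoticed in the pseudo-observations, whatever the value of $m$.
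\end{example}

\begin{example}\label{ex:five}
Let $m=5$ and $D=U_3-V_3$. Suppose we can find a function $A$ of $(V_1,V_2,V_3)$ and a function $B$ of $(V_3,V_4,V_5)$ whose conditional expectations given $(U_3,X)$ are both $D+O(\eps^2)$. By the Markov property, $\E(AB)=\E(D^2)+O(\eps^3)$. The mean squared error of the pseudo-observations can thus be estimated, although $U_3$ is never seen. Moreover, if $A$ and $B$ are computed from a copula that is off by $\delta$, the additional error is only $O(\delta\eps+\delta^2)$.
\end{example}

It turns out that the second example is the rule. Put
\begin{equation}\label{eq:q}
q=\max(2,\lceil m/2\rceil).
\end{equation}
There are two main results.
\begin{enumerate}
\item For an open and dense set of smooth copulas, smooth linear functionals of $C$ can be estimated with error $O(n^{-1/2}+\eps^q)$. The function $C$ itself can be estimated uniformly at nearly the same rate. Nothing is assumed about the covariate or about the smoothness of the margins. In particular, $m\ge 2+d/s$ responses restore the parametric rate for covariates of any dimension $d$.
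\item The exponent $q$ is exact: at smooth copulas with a positive density, no estimator can do better on the sole basis of a bound $\eps$ on the error in the margins. For $m\le4$, the rate in \eqref{eq:quarter} is therefore necessary. At a Gaussian copula, it is necessary for every $m$.
\end{enumerate}

Treating the first-stage estimates as given, with only their accuracy specified, is the structure-agnostic framework of \citet{BKW23}. Moment conditions that are insensitive to a nuisance parameter to higher order go back at least to \citet{WL96}. \citet{MSZ18} and \citet{JMS25} constructed them for the coefficient of a partially linear model, where Gaussian noise is exceptional too. \citet{BJW24} did so for parametric likelihoods with a finite-dimensional nuisance parameter per unit, and the projection in Lemma~\ref{lem:instr} below is of this type. In our problem, the target is a function and each unit has $m$ functions as nuisance parameter, which is why the attainable order is limited.

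Expansions in the size of a measurement error, with instruments used to identify its moments, are developed in \citet{EZ23,EZ24}. The use of neighbouring observations as instruments is familiar from latent Markov models \citep{HuShum12}. Here the neighbours are not valid instruments in the usual sense, because the errors of all pseudo-observations depend on the same covariate in an arbitrary way.

The results concern attainable rates. We do not claim that our estimator is easy to compute, or that it has the asymptotic variance of the empirical copula with known margins.

Section~\ref{sec:est} introduces the estimator and states its rate of convergence. Section~\ref{sec:opt} contains the lower bounds and the consequences for multivariate covariates. The properties of distorted Markov chains on which both rest are stated in Section~\ref{sec:aux}. All proofs are collected in the appendices.

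\section{Minimum distance estimation of the conditional copula}\label{sec:est}

We first describe the model and the estimator (Section~\ref{sub:setup}) and then give conditions under which the bias is of order $q$ (Section~\ref{sub:rate}).

\subsection{Set-up and definitions}\label{sub:setup}

Let $(X_i,\bY_i)$, $i=1,\dots,n$, be independent copies of $(X,\bY)$, where $X$ takes values in any measurable space. Let $q$ be as in \eqref{eq:q} and put $k=q-1$. Fix $\gamma\in[0,1/2)$ and write
\[
I=[\gamma,1-\gamma],\qquad J=[\gamma/2,1-\gamma/2].
\]
Taking $\gamma>0$ allows for copula densities that are unbounded near the corners.

For a closed interval $A$ and an $r$ times continuously differentiable function $f$ on $A^2$, let $\|f\|_{r,A}$ be the largest supremum norm on $A^2$ of a partial derivative of order at most $r$. Fix an integer $R\ge 2q^2$ and a number $M>0$. Let $\cC$ be the set of absolutely continuous bivariate copulas with $\|C\|_{R,J}\le M$. Neighbourhoods in $\cC$ refer to $\|\cdot\|_{0,I}$. Let $\mathcal G$ be the set of functions $g$ that vanish outside $I^2$ and satisfy $\|g\|_{k,[0,1]}\le1$, and put
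\[
\|f\|_*=\sup_{g\in\mathcal G}\Bigl|\int gf\Bigr|,
\]
where the integral is with respect to Lebesgue measure. For example, if $\gamma=0$, the Spearman correlations of $C$ and $C'$ differ by at most $12\|C-C'\|_*$.

As in \citet{PS18}, conditions on the distribution are labelled G and conditions on the estimated margins are labelled H.
\begin{enumerate}
\item[(G1)] The vector $\bU$ is independent of $X$ and has density \eqref{eq:chain}, where $C\in\cC$.
\item[(H1)] The functions $\hat F_j$ are jointly measurable, nondecreasing in $y$, take values in $[0,1]$, and are independent of the sample.
\end{enumerate}
The independence in (H1) can be arranged by sample splitting. We condition on the $\hat F_j$, which may vary with $n$. Their error is measured by the random variable
\begin{equation}\label{eq:rho}
\rho=\max_j\sup_y|\hat F_j(y|X)-F_j(y|X)|.
\end{equation}

Let $\bar C$ be the distribution function with density \eqref{eq:chain}. A \emph{distortion} is a random vector $\bT=(T_1,\dots,T_m)$ of nondecreasing maps $(0,1)\to[0,1]$ that is independent of $\bU$. Its \emph{size} is $\rho_{\bT}=\max_j\sup_u|T_j(u)-u|$. Let $S_j(x)$ be the Lebesgue measure of $\{u:T_j(u)\le x\}$. Then $|S_j(x)-x|\le\rho_{\bT}$, and the events $\{T_j(U_j)\le x\}$ and $\{U_j\le S_j(x)\}$ coincide almost surely. The vector with coordinates $T_j(U_j)$ therefore has distribution function
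\begin{equation}\label{eq:H}
H_{C,\bT}(\bx)=\E\,\bar C\{S_1(x_1),\dots,S_m(x_m)\}.
\end{equation}
The pseudo-observations are of this form. Indeed, $V_j=T_j(U_j)$ almost surely for $T_j(u)=\hat F_j(F_j^-(u|X)|X)$, where $F_j^-$ is the conditional quantile function, and $\rho_{\bT}\le\rho$.

Let $H_n$ be the empirical distribution function of the pseudo-observations $\bV_1,\dots,\bV_n$. The estimator $\hat C_n$ is the first component of a pair $(C',\bT')$ that minimizes, to within $1/n$,
\begin{equation}\label{eq:crit}
\|H_n-H_{C',\bT'}\|_\infty+\E\rho_{\bT'}^q
\end{equation}
over $C'\in\cC$ and over all distortions. This is a penalized version of the minimum distance method of \citet{W57}. It requires no knowledge of $\rho$. To make every choice of minimizer measurable, one may round the pseudo-observations up to multiples of $1/n$. This adds at most $1/n$ to $\rho$ and affects none of the results.

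\subsection{Rate of convergence and asymptotic normality}\label{sub:rate}

By Example~\ref{ex:gauss}, some copulas have to be excluded when $m\ge5$. A \emph{grid} is an array $\bx=(x_{jl})$ of interior points of $I$ with $x_{j0}<\dots<x_{jL}$ for $j=1,\dots,k$. It defines $L^k$ rectangular cells. Given that the chain is at $u$, the probabilities that its next $k$ values fall into these cells form a vector $\bp(u,\bx)$, with coordinates
\begin{equation}\label{eq:p}
p_{\bm l}(u,\bx)=\int_{x_{1,l_1-1}}^{x_{1,l_1}}\!\!\cdots\int_{x_{k,l_k-1}}^{x_{k,l_k}}c(u,y_1)\prod_{j=2}^kc(y_{j-1},y_j)\diff y_k\cdots\diff y_1.
\end{equation}
Let $\cN(t,\bx)$ be the linear span of the vectors $\partial_u^a\partial_{\bx}^\alpha\bp(t,\bx)$ with $\alpha\ne0$ and $a+|\alpha|\le k-1$.
\begin{enumerate}
\item[(G2)] For every $t\in I$, there is a grid $\bx$ such that the vectors $\partial_u^a\bp(t,\bx)$, $1\le a\le k-1$, are linearly independent modulo $\cN(t,\bx)$, and such that $\dim\cN(t,\bx)$ is unchanged by small perturbations of $t$ in $I$ and of $C$ in $\|\cdot\|_{q,I}$.
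\item[(G3)] For every $t\in I$, there are interior points $u_1,\dots,u_L,v_1,\dots,v_L$ of $I$ such that, with $v_0=t$, the linear system
\[
\sum_{a=2}^k\partial_1^aC(u_i,v_l)\,r^-_{ai}=\sum_{b=2}^k\partial_2^bC(u_i,v_l)\,r^+_{bl},\qquad 1\le i\le L,\ 0\le l\le L,
\]
has only the solution $r^-=0$, $r^+=0$.
\end{enumerate}
Condition (G2) says that the effect of the present state on the future cannot be imitated by changing the margins of the future. Condition (G3) says that noise in the first argument of $C$ can be told apart from noise in the second one.

For $m\ge5$, we call $C$ \emph{regular} if (G2) holds for $C$ and for its transpose $(u,v)\mapsto C(v,u)$ and if, in case $m$ is odd, (G3) holds as well. For $m\le4$, every copula in $\cC$ is called regular.

\begin{theorem}\label{th:upper}
Let $C_0\in\cC$ be regular. There exist an open neighbourhood $\cU$ of $C_0$ in $\cC$ and a constant $K$, depending only on $(C_0,m,\gamma,R,M)$, such that the following holds. If (G1) and (H1) are satisfied with $C\in\cU$, then, for all $n$,
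\begin{align}
\E\|\hat C_n-C\|_*&\le K\,(n^{-1/2}+\E\rho^q),\label{eq:up1}\\
\E\sup_{I^2}|\hat C_n-C|&\le K\,(n^{-1/2}+\E\rho^q)^{R/(R+q+1)}.\label{eq:up2}
\end{align}
If, moreover, $\E\rho^q=o(n^{-1/2})$, then, for fixed $C\in\cU$ and $g\in\mathcal G$,
\begin{equation}\label{eq:clt}
n^{1/2}\Bigl(\int H_n\diff\mu_{g,\hat C_n}-\int gC\Bigr)\leadsto\int\mathbb B\diff\mu_{g,C},
\end{equation}
where $\mathbb B$ is a $\bar C$-Brownian bridge and the signed measures $\mu_{g,C}$, $C\in\cU$, are those of Proposition~\ref{pr:corr}.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. Unlike $\hat C_n$, the corrected estimator in \eqref{eq:clt} is local, in that it uses finitely many grids attached to $\cU$. The next result shows that regularity is the typical case.

\begin{theorem}\label{th:generic}
The regular copulas form an open subset of $\cC$. Moreover, there exist $C^\infty$ functions $\Lambda_1,\dots,\Lambda_N$ on $[0,1]^2$, depending only on $m$ and $\gamma$, with the following property. If the density of $C\in\cC$ is positive on $J^2$, then $C+\sum_i\lambda_i\Lambda_i$ is a regular copula for Lebesgue-almost all $\lambda$ in a neighbourhood of the origin of $\R^N$.
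\end{theorem}

In particular, among the copulas with a positive $C^\infty$ density on $[0,1]^2$, the regular ones form an open and dense set for the $C^\infty$ topology. By Baire's theorem, those that are regular for all $m$ at once form a dense $G_\delta$ set. Regularity can sometimes be checked by hand.

\begin{proposition}\label{pr:clayton}
For $m=6$ and $\gamma>0$, every Clayton copula with a positive parameter is regular.
\end{proposition}

For a Clayton chain of length six, margins that converge at the rate $n^{-1/6}$ are therefore enough, although the estimator makes no use of the parametric form. Theorem~\ref{th:generic} and Proposition~\ref{pr:clayton} are proved in Appendix~\ref{app:generic}.

\section{Optimality and covariates of arbitrary dimension}\label{sec:opt}

We show that the exponent $q$ cannot be improved (Section~\ref{sub:lower}) and apply Theorem~\ref{th:upper} to slowly converging margins (Section~\ref{sub:dim}). The proofs are in Appendix~\ref{app:lower}.

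\subsection{Lower bounds}\label{sub:lower}

Fix a nonatomic law on $\R^d$ for $X$ and fix continuous conditional distribution functions $\hat F_j$. For $\cU\subset\cC$ and $\eps\ge0$, define
\[
\mathcal R_n^*(\cU,\eps)=\inf_{\tilde C_n}\ \sup\ \E\|\tilde C_n-C\|_*.
\]
The infimum is over all estimators based on $(X_i,\bY_i)_{i\le n}$ and on the $\hat F_j$. The supremum is over all laws that satisfy (G1) with $C\in\cU$ and $\max_j\sup_{x,y}|\hat F_j(y|x)-F_j(y|x)|\le\eps$. Define $\mathcal R_n^\infty$ in the same way for the supremum norm on $I^2$.

\begin{theorem}\label{th:lower}
Let $\|C_0\|_{R,J}<M$, let $\cU$ be any neighbourhood of $C_0$ in $\cC$, and let $\eps_n\le n^{-\eta}$ for some $\eta>0$. There is $\kappa>0$ such that the following holds for all large $n$.
\begin{enumerate}[(i)]
\item If $C_0$ has a positive $C^\infty$ density on $[0,1]^2$ and $\partial_1^2C_0$ is not identically zero on $I^2$, then
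\[
\mathcal R_n^*(\cU,\eps_n)\ge\kappa\,(n^{-1/2}+\eps_n^q).
\]
\item Under the same conditions, $\mathcal R_n^\infty(\cU,\eps_n)\ge\kappa\min(\eps_n^2,\,n^{-R/(2R+1)})$.
\item If $C_0$ is Gaussian and $\gamma>0$, then $\mathcal R_n^*(\cU,\eps_n)\ge\kappa\,\eps_n^2$.
\end{enumerate}
\end{theorem}

When $\gamma=0$, the condition on $\partial_1^2C_0$ excludes only the independence copula. Theorems~\ref{th:upper} and~\ref{th:lower} together give the minimax rate.

\begin{corollary}\label{co:minimax}
In the setting of Theorem~\ref{th:lower}(i), if $C_0$ is regular and $\cU$ is small enough, then
\[
\mathcal R_n^*(\cU,\eps_n)\asymp n^{-1/2}+\eps_n^{\max(2,\lceil m/2\rceil)}.
\]
The parametric rate is attainable if and only if $\eps_n=O(n^{-1/(2q)})$.
\end{corollary}

Part (ii) explains the exponent in \eqref{eq:up2}. For the supremum norm, the exact rate $n^{-1/2}$ requires $\eps_n=O(n^{-1/4})$ for every $m$. If only $\eps_n=O(n^{-1/(2q)})$, some loss is unavoidable, but by \eqref{eq:up2} it is an arbitrarily small power of $n$ when $C$ is smooth enough.

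\subsection{Slowly converging margins}\label{sub:dim}

\begin{corollary}\label{co:holder}
Assume (G1) with $C$ regular. Suppose that $X$ has a density on $[0,1]^d$ that is bounded away from zero and infinity, and that the functions $x\mapsto F_j(y|x)$ lie in a H\"older ball of order $s>0$ that does not depend on $y$. If $m\ge2+d/s$, then there are estimators $\hat F_j$, computed from a second sample of size $n$, for which
\[
\E\|\hat C_n-C\|_*=O(n^{-1/2}),\qquad \E\sup_{I^2}|\hat C_n-C|=O(n^{-R/(2R+2q+2)}).
\]
\end{corollary}

When the data form one long series, the number $m$ is at the disposal of the statistician.

\begin{corollary}\label{co:series}
Let $(X_t,Y_t)$, $t=1,\dots,nm$, be a single series with continuous conditional margins $F_t$. Suppose that $U_t=F_t(Y_t|X_t)$ is a stationary Markov chain, independent of $(X_t)_t$, whose copula $C\in\cC$ is regular and has a density bounded away from zero. Let the $\hat F_t$ be as in (H1), with $\sup_{t,x,y}|\hat F_t(y|x)-F_t(y|x)|=O(n^{-\eta})$ for some $\eta>0$. If $m\ge1/\eta$ and $\hat C_n$ is computed from the $n$ consecutive blocks of length $m$, then the two bounds of Corollary~\ref{co:holder} hold.
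\end{corollary}

\subsection{Further comments}

\paragraph{Why half of the responses.}
The upper bound uses the two halves of the chain as in Example~\ref{ex:five}. The lower bound conjugates the transition operator by a small diffusion. At site $j$, this change can be hidden in the margins of sites $1,\dots,j$, at order $\max(2,j)$, or in those of sites $j,\dots,m$, at order $\max(2,m-j+1)$. The middle site is the hardest one and requires order $q$.

\paragraph{Accuracy versus smoothness of the margins.}
Theorem~\ref{th:lower} concerns statements that, like \eqref{eq:quarter}, rely on the accuracy of the $\hat F_j$. A method that exploits the smoothness of the margins directly may need fewer responses than Corollary~\ref{co:holder} does.

\paragraph{Open cases.}
We have not verified regularity for the usual parametric families beyond Proposition~\ref{pr:clayton}. The exact exponent for the supremum norm at finite $R$ is not determined either. Finally, the proof of the upper bound uses that all edges carry the same copula, and it does not cover general vines.

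\section{Auxiliary results on distorted Markov chains}\label{sec:aux}

The results of this section do not involve the sample. They are proved in Appendix~\ref{app:aux}.

In the first three, $\cU$ is a sufficiently small open neighbourhood of a regular copula $C_0$, and constants depend only on $(C_0,m,\gamma,R,M)$. We distinguish a reference copula $C\in\cU$ from the copula $C'\in\cC$ that generates the chain $\bU$. For a distortion $\bT$, we write
\[
V_j=T_j(U_j),\qquad D_j=U_j-V_j,\qquad \delta=\|C'-C\|_{q,I}.
\]
The first result provides the functions anticipated in Example~\ref{ex:five}.

\begin{lemma}\label{lem:instr}
Let $m\ge5$, $C\in\cU$ and $1\le a\le k$. There is a function $B_a(t;\cdot)$, $t\in I$, which is a linear combination of a constant and of the indicators of finitely many fixed rectangles in $[0,1]^k$, with coefficients bounded in $C^1(I)$, such that the following holds. For all $C'\in\cC$, all distortions $\bT$ and all $j\le m-k$, on the event $\{V_j\in I\}$,
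\[
\E\{B_a(V_j;V_{j+1},\dots,V_{j+k})\mid U_j,\bT\}=D_j^a+O(\delta+\rho_{\bT}^k).
\]
There is likewise a function $A_a$ for which the same holds with $(V_{j-1},\dots,V_{j-k})$ and $j>k$.
\end{lemma}

Multiplying functions from the two sides yields a bias correction that is insensitive, to first order, to the reference copula.

\begin{proposition}\label{pr:corr}
For $C\in\cU$ and $g\in\mathcal G$, there is a signed measure $\mu_{g,C}$ on $[0,1]^m$, of total variation at most $K$, such that, for all $C'\in\cC$ and all distortions $\bT$,
\[
\Bigl|\int H_{C',\bT}\diff\mu_{g,C}-\int gC'\Bigr|\le K\bigl(\E\rho_{\bT}^q+\delta^{q/(q-1)}\bigr).
\]
The map $C\mapsto\mu_{g,C}$ is continuous in total variation.
\end{proposition}

\begin{proposition}\label{pr:stab}
For all $C\in\cU$, $C'\in\cC$ and all distortions $\bT,\bT'$,
\[
\|C'-C\|_*\le K\bigl(\|H_{C',\bT'}-H_{C,\bT}\|_\infty+\E\rho_{\bT}^q+\E\rho_{\bT'}^q\bigr).
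\]
\end{proposition}

The last result shows that the power $q$ in Proposition~\ref{pr:stab} is the right one. Call a distortion \emph{simple} if it takes countably many values, each of which is a vector of increasing bijections of $(0,1)$.

\begin{proposition}\label{pr:match}
Let $C_0$ be as in Theorem~\ref{th:lower}(i). There is a $C^\infty$ function $\Lambda$ with $\|\Lambda\|_*>0$ such that $C_\tau=C_0+\tau\Lambda$ is a copula for small $\tau$ and such that the following holds. For every integer $N>m$, there is $a>0$ such that, for all small $\eps$ and for $\tau=a\eps^q$, there are simple distortions $\bT,\bT'$ of size at most $\eps$ for which the densities of $H_{C_0,\bT}$ and $H_{C_\tau,\bT'}$ differ uniformly by $O(\eps^N)$.
\end{proposition}

\appendix

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

Let $\bT$ be the true distortion and put $H=H_{C,\bT}$. Let $(\hat C_n,\bT')$ be the selected minimizer. Comparing the values of \eqref{eq:crit} at the two pairs gives
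\[
\|H_{\hat C_n,\bT'}-H\|_\infty+\E\rho_{\bT'}^q\le2\|H_n-H\|_\infty+\E\rho^q+1/n,
\]
where the expectation on the left is over the law of $\bT'$ only. By Proposition~\ref{pr:stab},
\begin{equation}\label{eq:det}
\|\hat C_n-C\|_*\le K(\|H_n-H\|_\infty+\E\rho^q+1/n).
\end{equation}
The lower orthants form a VC class, so that $\E\|H_n-H\|_\infty\le Kn^{-1/2}$ for every law $H$ \citep[Theorem~2.14.1]{VW96}. This proves \eqref{eq:up1}. Lemma~\ref{lem:interp} with $j=0$ and Jensen's inequality then give \eqref{eq:up2}.

Now suppose that $\E\rho^q=o(n^{-1/2})$. With probability tending to one, $\hat C_n\in\cU$. Put
\begin{equation}\label{eq:beta}
\beta=\frac{R-q}{R+q+1}\cdot\frac q{q-1}.
\end{equation}
The condition $R\ge2q^2$ is equivalent to $\beta>1$. Apply Proposition~\ref{pr:corr} with $\hat C_n$ as the reference copula, and Lemma~\ref{lem:interp} with $j=q$. We obtain
\[
\Bigl|\int H\diff\mu_{g,\hat C_n}-\int gC\Bigr|\le K(\E\rho^q+\|\hat C_n-C\|_*^\beta)=o_{\mathbb P}(n^{-1/2}).
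\]
By the continuity of $C\mapsto\mu_{g,C}$, the left-hand side of \eqref{eq:clt} is thus $\int n^{1/2}(H_n-H)\diff\mu_{g,C}+o_{\mathbb P}(1)$. Let $\bar C_n$ be the empirical distribution function of $\bU_1,\dots,\bU_n$. At each point, the variable $n^{1/2}(H_n-H)-n^{1/2}(\bar C_n-\bar C)$ is centred and has variance at most $m\E\rho$, which tends to zero. Its integral against $\mu_{g,C}$ therefore tends to zero in mean. The central limit theorem applied to $\int n^{1/2}(\bar C_n-\bar C)\diff\mu_{g,C}$ completes the proof. \qed

\section{Proofs of Theorem \ref{th:generic} and Proposition \ref{pr:clayton}}\label{app:generic}

\subsection{Proof of Theorem \ref{th:generic}}

We may assume that $m\ge5$. If (G2) or (G3) holds at $(t,C)$, then it holds, with the same auxiliary points, at all nearby pairs. By Lemma~\ref{lem:interp}, $\|\cdot\|_{0,I}$ and $\|\cdot\|_{q,I}$ define the same neighbourhoods in $\cC$. Openness now follows from the compactness of $I$. For the second assertion, we construct a finite-dimensional probe in the sense of \citet{HSY92}.

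\paragraph{Preliminary step.}
Fix one of the conditions and a point $t_0\in I$. Let $I_1,I_2\subset I$ be disjoint open intervals at positive distance from $t_0$. For $i=1,2$, we shall find a determinant $P_i(C,t)$ and a $C^\infty$ function $\Lambda_i$, vanishing outside $J^2$ and on the boundary of the unit square, with the following properties. For all $t$ in a neighbourhood $W$ of $t_0$ that does not depend on $C$,
\begin{enumerate}[(a)]
\item if $P_i(C,t)\ne0$, the condition holds at $t$;
\item $P_i(C+\lambda_1\Lambda_1+\lambda_2\Lambda_2,t)$ is a polynomial in $\lambda_i$ alone, its coefficients are continuously differentiable in $t$, and its leading coefficient does not vanish.
\end{enumerate}
This suffices, for the following reason. Every root of the polynomial in (b) is a simple root of that polynomial or of one of its derivatives. By the implicit function theorem, its zero set in the $(t,\lambda_i)$-plane is covered by countably many graphs $\lambda_i=f(t)$ of $C^1$ functions. The pairs $(\lambda_1,\lambda_2)$ for which both determinants vanish at a common $t\in W$ thus lie on countably many $C^1$ curves, and form a null set. Now cover $I$ by finitely many sets $W$ for each of the conditions, collect all the functions $\Lambda_i$, and apply Fubini's theorem. The condition on the transpose is handled by symmetry.

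\paragraph{First step: condition (G2).}
Choose a grid for which the intervals $J_j=[x_{j0},x_{jL}]$ are disjoint subsets of $I_i$. The number of vectors spanning $\cN$ is $O(L^{k-1})$, so we can take $L$ such that it is at most $L^k-k$.

Definition \eqref{eq:p} makes sense for any smooth function $\kappa$ in place of $c$. Let $r^*$ be the maximum of $\dim\cN(t_0,\bx)$ over all $C^\infty$ functions $\kappa$. The maximum is the same at every $t$ near $t_0$, because the first factor in \eqref{eq:p} enters only through its Taylor coefficients at $u=t$, and these can be chosen independently of the other factors. By approximation, it is also the maximum over $C^{k-1}$ functions. Let $\kappa$ attain it.

We claim that any one coordinate $\bm l$ of any one of the vectors $\partial_u^a\bp(t_0,\bx)$, $1\le a\le k-1$, can be changed by an arbitrary amount $\tau$ without changing any other Taylor coefficient of $\bp$ of order at most $k-1$. To see this, replace $\kappa(u,v)$ by
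\[
\kappa(u,v)+\sum_{j=1}^ke_{j-1}(u)\,e_j(v).
\]
Here $e_0$ is supported in a small neighbourhood of $t_0$ and equals $\tau(u-t_0)^a/a!$ near $t_0$. For $j\ge1$, the function $e_j$ is smooth with compact support in $(x_{j,l_j-1},x_{j,l_j})$. Since the $J_j$ are disjoint, the integrand in \eqref{eq:p} becomes, with $y_0=u$,
\[
\prod_{j=1}^k\{\kappa(y_{j-1},y_j)+e_{j-1}(y_{j-1})\,e_j(y_j)\}.
\]
Expand the product. Call a factor \emph{old} if it is $\kappa$ and \emph{new} otherwise. In a term with factors of both kinds, there is an index $j<k$ such that either factor $j$ is old and factor $j+1$ is new, or factor $j$ is new and all later ones are old. The integral of such a term over a cell is either zero or contains the factor $\int e_j(y)f(y;u,\bx)\diff y$. In the first case, $f$ is an integral of the first $j$ factors. In the second case, it is an integral of the last $k-j$ factors. In neither case does $f$ involve $e_j,\dots,e_k$.

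We can therefore choose $e_1,\dots,e_{k-1}$ successively, with $\int e_j^2=1$, orthogonal to these finitely many functions $f$ and to their derivatives in $(u,\bx)$ up to order $k-1$, evaluated at $(t_0,\bx)$. Choose $e_k$ with $\int e_k=1$. The mixed terms now contribute nothing to the Taylor coefficients. The term with only new factors contributes $e_0(u)$ to coordinate $\bm l$ and nothing to the others. This proves the claim.

Applying the claim repeatedly, we get a function $\kappa$ for which $r^*$ of the spanning vectors of $\cN$, together with the $k-1$ vectors $\partial_u^a\bp$, are linearly independent. Let $P_i$ be a nonvanishing minor of order $r^*+k-1$ of these vectors. Property (a) follows from the maximality of $r^*$.

Multiplying by a cut-off function, we may assume that $\kappa$ vanishes outside a compact subset of $J\times I_i$. Let $\omega$ be a smooth probability density with compact support in $I_i\setminus\bigcup_jJ_j$. Apply the operator $f\mapsto f-\omega\int f$ to each of the two arguments of $\kappa$. This leaves \eqref{eq:p} unchanged near $(t_0,\bx)$ and makes both marginal integrals of $\kappa$ vanish. Put $\Lambda_i(u,v)=\int_0^u\int_0^v\kappa$. The determinant $P_i$ is a homogeneous polynomial in the density and depends only on its restriction to $I\times I_i$. Hence (b) holds, with leading coefficient $P_i(\Lambda_i,t)$.

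\paragraph{Second step: condition (G3).}
Take $L=2(k-1)$, distinct points $u_1,\dots,u_L\in I_i$ and distinct points $v_1,\dots,v_L\in I_i$. Put $v_0=t_0$. At each point $(u_j,v_l)$ we prescribe the two vectors
\[
\bm\alpha_{jl}=(\partial_1^a\Lambda_i)_{a=2}^k,\qquad\bm\beta_{jl}=(\partial_2^b\Lambda_i)_{b=2}^k.
\]
Colour the points with $l\ge1$ like a chessboard. At black points, let $\bm\beta_{jl}=0$ and, for each $j$, let the $k-1$ vectors $\bm\alpha_{jl}$ form a basis. At white points, let $\bm\alpha_{jl}=0$ and, for each $l$, let the $k-1$ vectors $\bm\beta_{jl}$ form a basis. Finally, let $\bm\alpha_{j0}=0$ and let the $\bm\beta_{j0}$ span $\R^{k-1}$.

A sum of localized polynomials gives a function $\Lambda_i$ with these derivatives that vanishes outside $I_i\times J$, on the line $v=t_0$, and on the boundary of the unit square. For this function, the system in (G3) has only the zero solution. Let $P_i$ be a nonvanishing maximal minor of the system. It is a homogeneous polynomial in the restriction of $C$ to $I_i\times I$, and (a) and (b) follow. \qed

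\subsection{Proof of Proposition \ref{pr:clayton}}

Here $k=2$ and $C$ is symmetric. It suffices to find, for each starting point, a grid for which all first-order partial derivatives of $\bp$ are linearly independent.

Let $\theta>0$ be the parameter, put $\nu=1+1/\theta$, and change coordinates by $u\mapsto u^{-\theta}-1$. Given that the chain is at $t>0$, its next two values have density
\[
f(x,y)=\nu^2(1+t)^\nu(1+t+x)^{-\nu-1}(1+x)^\nu(1+x+y)^{-\nu-1}.
\]
A linear relation between the derivatives consists of a number $\lambda$ and of numbers $r(x)$ and $s(y)$ attached to the grid points, such that
\begin{equation}\label{eq:rect}
\lambda\,\partial_t\int_{x_0}^{x_1}\!\!\int_{y_0}^{y_1}f+\Bigl[r(x)\int_{y_0}^{y_1}f\diff y\Bigr]_{x_0}^{x_1}+\Bigl[s(y)\int_{x_0}^{x_1}f\diff x\Bigr]_{y_0}^{y_1}=0
\end{equation}
for every rectangle with corners on the grid.

Fix one rectangle. Moving one of its sides in \eqref{eq:rect} shows that $\lambda$ and the four coefficients attached to its sides determine $r$ and $s$ at any other point, through smooth formulas. The quintuples that give a relation form a linear space, which shrinks as the grid is refined. So either this space is zero for some grid, or some nonzero quintuple satisfies \eqref{eq:rect} for all rectangles. In the second case, differentiation gives $\lambda\partial_tf+\partial_x(rf)+\partial_y(sf)=0$, that is,
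\begin{equation}\label{eq:clay}
\frac{\lambda\nu}{1+t}-(\nu+1)\frac{\lambda+r(x)}{1+t+x}+\frac{\nu r(x)}{1+x}+r'(x)+s'(y)=(\nu+1)\frac{r(x)+s(y)}{1+x+y}.
\end{equation}
Multiply by $1+x+y$. Applying $\partial_x\partial_y$ shows that $s''$ is constant. Applying $\partial_y^2$ then gives $2s''=(\nu+1)s''$, so that $s$ is affine, with slope $b$, say. Applying $\partial_y$ shows that both sides of \eqref{eq:clay} equal $(\nu+1)b$. Hence $r(x)+s(y)=b(1+x+y)$.

The left-hand side of \eqref{eq:clay} is now a rational function of $x$ that is constant. The absence of poles at $-1$ and $-1-t$ gives $r(x)=b(1+x)$ and $\lambda=bt$. Equation \eqref{eq:clay} then reduces to $b\nu/(1+t)=0$. Thus $\lambda$, $r$ and $s$ all vanish, which rules out the second case. \qed

\section{Proofs for Section \ref{sec:opt}}\label{app:lower}

\subsection{Proof of Theorem \ref{th:lower}}

\paragraph{Preliminary step.}
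Let $C,C'\in\cU$ and let $\bT,\bT'$ be simple distortions of size at most $\eps_n$. Suppose that the $n$-fold products of $H_{C,\bT}$ and $H_{C',\bT'}$ are within $1/4$ of each other in total variation. We show that, for $n\ge4$, the minimax risk is at least a quarter of the distance between $C$ and $C'$, for either loss.

Partition $\R^d$ into $n^3$ sets of equal probability. On each set, draw an independent copy of $\bT$ and put $F_j(\cdot|x)=S_j\circ\hat F_j(\cdot|x)$. This defines a prior on admissible margins, under which $Y_j=\hat F_j^-(V_j|X)$ almost surely. With probability at least $1-1/n$, the $X_i$ fall into distinct sets. Given such covariates, the $\bV_i$ are independent with law $H_{C,\bT}$. Do the same with $(C',\bT')$. The two marginal laws of the sample are within $1/2$ of each other in total variation. The assertion follows from Le Cam's two-point argument.

\paragraph{Part (i).}
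Use Proposition~\ref{pr:match} with $N\eta>1$. The $n$-fold products are within $O(n\eps_n^N)=o(1)$ of each other, while the copulas are at distance $a\eps_n^q\|\Lambda\|_*$. For the term $n^{-1/2}$, compare $C_0$ and $C_\tau$ without distortion. The $\chi^2$-divergence per observation is $O(\tau^2)$, so $\tau$ can be taken to be a small multiple of $n^{-1/2}$.

\paragraph{Part (ii).}
Choose interior points $u_0\ne v_0$ of $I$ with $\partial_1^2C_0(u_0,v_0)\ne0$. Let $\varphi$ be a $C^\infty$ function supported in $[-1,1]$ with $|\varphi|\le\varphi(0)=1$. For a small constant $a>0$, put
\[
h=n^{-1/(2R+1)},\qquad \tau=a\min(\eps_n^2,h^R),\qquad\xi(u)=\varphi((u-u_0)/h).
\]
Let $\cL_j=\partial_j\,\xi(x_j)^2\,\partial_j$. The function
\[
C'(u,v)=C_0(u,v)+\tau\xi(u)^2\partial_1^2C_0(u,v)+\tau\xi(v)^2\partial_2^2C_0(u,v)
\]
is a copula in $\cU$ for large $n$. Its density is $c_0+\tau(\cL_1+\cL_2)c_0$, and its uniform distance to $C_0$ on $I^2$ is at least $\tau|\partial_1^2C_0(u_0,v_0)|$.

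Factor the density of $\bar C_0$ as $f=f_j^-f_j^+$, where
\begin{equation}\label{eq:factor}
f_j^-=\prod_{i=1}^{j-1}c_0(x_i,x_{i+1}),\qquad f_j^+=\prod_{i=j}^{m-1}c_0(x_i,x_{i+1}).
\end{equation}
Without distortion, the chain generated by $C'$ has density
\[
f+\tau\sum_j(f_j^-\cL_jf_j^++f_j^+\cL_jf_j^-)+O(\tau^2h^{-2}).
\]
Under $C_0$, choose a site $j$ and a sign uniformly at random, let $S_j(x)=x\pm(2m\tau)^{1/2}\xi(x)$, and leave the other sites unchanged. This is a simple distortion of size at most $\eps_n$. By Taylor expansion in \eqref{eq:H}, the resulting density is $f+\tau\sum_j\cL_jf+O(\tau^2h^{-1})$.

Now
\[
\cL_jf-f_j^-\cL_jf_j^+-f_j^+\cL_jf_j^-=2\xi(x_j)^2\,\partial_jf_j^-\,\partial_jf_j^+,
\]
which is bounded. The two densities therefore differ by $O(\tau)$. They are bounded away from zero, and they coincide unless some coordinate is within $h$ of $u_0$. Their $\chi^2$-divergence is thus $O(\tau^2h)=O(a^2/n)$, and the preliminary step applies when $a$ is small.

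\paragraph{Part (iii).}
Let $\theta$ be the correlation parameter of $C_0$ and put $\theta'=\theta+a\eps_n^2$. The normal scores of the chain form a centred Gaussian vector $Z_\theta$ with covariance matrix $\Gamma_\theta=(\theta^{|i-j|})$. By the spectral decomposition, $\Gamma_\theta+AA^\top=\Gamma_{\theta'}+BB^\top$ for matrices $A$ and $B$ of norm $O(a^{1/2}\eps_n)$.

Let $N\eta>1$. Let $\zeta$ be an independent vector with independent, finitely supported coordinates whose first $N$ moments are those of the standard normal law. Expand the translates of the Gaussian density in $L^1$. This shows that the laws of $Z_\theta+A\zeta$ and $Z_{\theta'}+B\zeta$ are both within $O(\eps_n^N)$, in total variation, of the centred normal law with covariance matrix $\Gamma_\theta+AA^\top$.

On the uniform scale, the shifts $A\zeta$ and $B\zeta$ are simple distortions, of size at most $\eps_n$ when $a$ is small. The derivative of the Gaussian copula with respect to $\theta$ is positive on $I^2$, so the $\|\cdot\|_*$-distance between the two copulas is of order $\eps_n^2$. \qed

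\subsection{Proof of Corollary \ref{co:holder}}

Divide $[0,1]^d$ into cubes of side $h\asymp n^{-1/(2s+d)}$. On each cube, fit a polynomial of degree $\lceil s\rceil-1$ to the indicators $\ind\{Y_{ij}\le y\}$ by least squares. The fitted value at $x$ has the form $\sum_iw_i(x)\ind\{Y_{ij}\le y\}$.

Apply Bernstein's inequality to the entries of the Gram matrix of the cube containing $x$. Outside an event of probability $K\exp(-nh^d/K)$, the weights reproduce polynomials and satisfy $\sum_i|w_i(x)|\le K$ and $\sum_iw_i(x)^2\le K/(nh^d)$. The bias is then $O(h^s)$, uniformly in $y$. Given the covariates, symmetrization and L\'evy's maximal inequality show that the supremum over $y$ of the stochastic error has $L^q$-norm $O((nh^d)^{-1/2})$.

Taking the running maximum in $y$ and truncating to $[0,1]$ does not increase the uniform error and yields (H1). Averaged over the second sample, $\E\rho^q$ is therefore $O(n^{-qs/(2s+d)})$. This is $O(n^{-1/2})$ because $q\ge m/2\ge1+d/(2s)$. Now apply Theorem~\ref{th:upper} and Jensen's inequality. \qed

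\subsection{Proof of Corollary \ref{co:series}}

Condition on the covariates, so that the distortions $\bT_1,\dots,\bT_n$ of the blocks are fixed. The expectation of $H_n$ is $H=H_{C,\bT}$, where $\bT$ is drawn uniformly from these distortions. Its size satisfies $\E\rho_{\bT}^q=O(n^{-q\eta})=O(n^{-1/2})$. In view of \eqref{eq:det}, it remains to show that $\E\|H_n-H\|_\infty=O(n^{-1/2})$.

Write $c=b+(1-b)\tilde c$, where $0<b<1$ and $\tilde c$ is a copula density. At each transition between blocks, toss a coin: with probability $b$ the chain restarts from the uniform law, and otherwise it moves according to $\tilde c$. Given the tosses, the restarts divide the blocks into independent runs, of lengths $n_1,n_2,\dots$. Each block still has law $\bar C$, because $\tilde c$ preserves the uniform law.

Symmetrize with one random sign per run. By the Cauchy--Schwarz inequality, the sub-Gaussian metric of the symmetrized sum is bounded by the $L^2$-metric of the measure that puts mass $n_r$ on each observation of run $r$. This measure has total mass $\sum_rn_r^2$. Dudley's entropy bound for the VC class of orthants \citep[Corollary~2.2.8 and Theorem~2.6.4]{VW96} then gives
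\[
n\E\|H_n-H\|_\infty\le K\Bigl(\E\sum_rn_r^2\Bigr)^{1/2}=K\Bigl(\sum_{i,i'\le n}(1-b)^{|i-i'|}\Bigr)^{1/2}\le K(2n/b)^{1/2},
\]
as required. \qed

\section{Proofs of the auxiliary results}\label{app:aux}

The Taylor expansions of copulas in the first two proofs are centred at points with coordinates in $I$ and have increments of size at most $\rho_{\bT}$. They stay within $J$ unless $\gamma>0$ and $\rho_{\bT}>\gamma/2$. In that case, the stated error bounds hold trivially, since all the quantities involved are bounded. In these two proofs, we abbreviate $\rho_{\bT}$ to $\rho$.

\subsection{Proof of Lemma \ref{lem:instr}}

Since $|D_j|\le\rho$, we can take $B_k=0$. Let $a<k$ and $t_0\in I$, and take a grid $\bx$ for $(t_0,C_0)$ as in (G2). Select a basis of $\cN$ from its spanning vectors. For $(t,C)$ near $(t_0,C_0)$, these vectors still form a basis of $\cN$, and together with the $\partial_u^b\bp$, $1\le b\le k-1$, they remain linearly independent. Let $\bm w(t)$ be the solution of minimal norm of
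\[
\bm w(t)\perp\cN(t,\bx),\qquad \bm w(t)\cdot\partial_u^b\bp(t,\bx)=a!\,\ind\{b=a\},\quad1\le b\le k-1.
\]
It is a smooth function of the entries of the vectors involved. Let $\bm e(\bm v)$ be the vector of indicators of the cells, and put
\[
B_a(t;\bm v)=\bm w(t)\cdot\{\bm e(\bm v)-\bp(t,\bx)\}.
\]

Let $\bp'$ be defined as in \eqref{eq:p} with $C'$ in place of $C$, and put $x'_{il}=S_{j+i}(x_{il})$. With $t=V_j$, the conditional expectation in the lemma equals $\bm w(t)\cdot\{\bp'(U_j,\bx')-\bp(t,\bx)\}$. Expand $\bp'$ around $(t,\bx)$ up to degree $k-1$. The remainder is $O(\rho^k)$, and the Taylor coefficients differ from those of $\bp$ by $O(\delta)$. By the choice of $\bm w(t)$, the only term left is $(U_j-t)^a$.

Finitely many such local constructions cover $I$, provided that $\cU$ is small enough. Combine them with a fixed smooth partition of unity in $t$. The reversed chain is generated by the transposed copula, which gives $A_a$. \qed

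\subsection{Proof of Proposition \ref{pr:corr}}

Put $e=\E\rho^q+\delta^{q/(q-1)}$. Since $\rho\le1$ and $\delta\le2M$, Young's inequality gives
\begin{equation}\label{eq:young}
\E\{(\delta+\rho^k)(\delta+\rho)\}\le\delta^2+2\delta\E\rho+\E\rho^q=O(e).
\end{equation}
Call a quantity \emph{observable} if it equals $\int H_{C',\bT}\diff\mu+O(e)$, where $\mu$ has bounded total variation and does not depend on $(C',\bT)$. We have to show that $\int gC'$ is observable.

\paragraph{Preliminary step.}
Observability is preserved by bounded linear combinations and by integration over a bounded parameter. Constants are observable. Since $w(v)=w(1)-\int_0^1\ind\{v\le x\}w'(x)\diff x$, so is the expectation of a product of indicators $\ind\{V_j\le x_j\}$ and a function $w$ of two of the coordinates, provided that $w$, $\partial_1w$, $\partial_2w$ and $\partial_1\partial_2w$ are bounded. All statistics below are finite sums of such products.

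If $m\le4$, then $q=2$ and, for $(u,v)\in I^2$,
\begin{align*}
\Pr(V_1\le u,V_2\le v)&=\E C'\{S_1(u),S_2(v)\}\\
&=C'(u,v)+\partial_1C(u,v)\{\Pr(V_1\le u)-u\}\\
&\qquad+\partial_2C(u,v)\{\Pr(V_2\le v)-v\}+O(e).
\end{align*}
Integrating against $g$ settles this case.

From now on, let $m\ge5$. Relabel the sites so that the first one is $-k$. The last one is then $k$ if $m$ is odd and $k+1$ if $m$ is even. Write
\[
A_a=A_a(V_0;V_{-1},\dots,V_{-k}),\qquad B_a=B_a(V_0;V_1,\dots,V_k).
\]
In the next two steps, $1\le a\le k$, and $w$ is a function on $[0,1]$ that vanishes outside $I$ and has $k+1-a$ bounded continuous derivatives.

\paragraph{First step: $\E\{w(V_0)D_0^a\}$ is observable.}
Suppose first that $a\ge2$. Given $(U_0,\bT)$, the two halves of the chain are independent. By Lemma~\ref{lem:instr} and \eqref{eq:young},
\[
\E\{w(V_0)A_{a-1}B_1\}=\E\{w(V_0)D_0^a\}+O(e).
\]
For $a=1$, let $W(u)=\int_0^uw$. Since $U_0$ is uniform,
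\[
\int_0^1W=\E W(U_0)=\E W(V_0)+\E\{w(V_0)D_0\}+\sum_{b=2}^k\frac{\E\{w^{(b-1)}(V_0)D_0^b\}}{b!}+O(\E\rho^q).
\]
All terms other than $\E\{w(V_0)D_0\}$ are already known to be observable.

\paragraph{Second step: $\E[w(V_0)D_0^a\ind\{V_1\le v\}]$ is observable, uniformly in $v\in I$.}
Put $Z=\ind\{V_1\le v\}-\partial_1C(V_0,v)$. On the event $\{V_0\in I\}$,
\[
\E(Z\mid U_0,\bT)=\partial_1C'\{U_0,S_1(v)\}-\partial_1C(V_0,v)=O(\delta+\rho).
\]
Conditional independence, Lemma~\ref{lem:instr} and \eqref{eq:young} give
\[
\E\{w(V_0)A_aZ\}=\E\{w(V_0)D_0^aZ\}+O(e).
\]
The remaining term, $\E\{w(V_0)\,\partial_1C(V_0,v)D_0^a\}$, is observable by the first step.

Now put $\Psi(u,v)=\int_u^1\int_v^1g$. This function has $q$ bounded derivatives and, for $a\ge1$,
\[
\partial_1^a\Psi(V_0,V_1)=-\int_I\partial_1^{a-1}g(V_0,v)\,\ind\{V_1\le v\}\diff v.
\]
Together with the preliminary step, which covers $a=0$, this shows that
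\begin{equation}\label{eq:pure}
\E\{\partial_1^a\Psi(V_0,V_1)D_0^a\}\text{ is observable for }0\le a\le k.
\end{equation}

\paragraph{Third step: $m$ even.}
By Fubini's theorem and Taylor expansion,
\[
\int gC'=\E\Psi(U_0,U_1)=\sum_{a+b\le k}\frac{\E\{\partial_1^a\partial_2^b\Psi(V_0,V_1)D_0^aD_1^b\}}{a!\,b!}+O(e).
\]
The terms with $b=0$ are covered by \eqref{eq:pure}. So are those with $a=0$, after reversing time, because site $1$ also has at least $k$ sites on each side.

If $a,b\ge1$, then $\partial_1^a\partial_2^b\Psi=\partial_1^{a-1}\partial_2^{b-1}g$ vanishes outside $I^2$. Given $(U_0,U_1,\bT)$, the sites to the left of $0$ are independent of those to the right of $1$. We can thus replace $D_0^aD_1^b$ by
\[
A_a(V_0;V_{-1},\dots,V_{-k})\,B_b(V_1;V_2,\dots,V_{k+1}),
\]
at a cost of $O(e)$ by Lemma~\ref{lem:instr} and \eqref{eq:young}. Hence $\int gC'$ is observable.

\paragraph{Fourth step: $m$ odd.}
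Put $r_b^\pm(v)=\E[\{S_{\pm1}(v)-v\}^b]/b!$. The first of these, $r_1^\pm(v)=\Pr(V_{\pm1}\le v)-v$, is observable. On $I^2$, define
\begin{align*}
H^+(u,v)&=\Pr(U_0\le u,V_1\le v)-\partial_2C(u,v)\,r_1^+(v),\\
H^-(u,v)&=\Pr(V_{-1}\le u,U_0\le v)-\partial_1C(u,v)\,r_1^-(u).
\end{align*}
Expanding $\E\Psi(U_0,V_1)$ in its first argument and using \eqref{eq:pure}, we see that $\int gH^+$ is observable for every $g\in\mathcal G$. By time reversal, so is $\int gH^-$. On the other hand, $\Pr(U_0\le u,V_1\le v)=\E C'\{u,S_1(v)\}$, and similarly on the left. Hence, uniformly on $I^2$,
\begin{equation}\label{eq:Hpm}
H^+=C'+\sum_{b=2}^kr_b^+(v)\,\partial_2^bC+O(e),\qquad H^-=C'+\sum_{a=2}^kr_a^-(u)\,\partial_1^aC+O(e).
\end{equation}
By the first identity, it suffices to show that $\int fr_b^+$ is observable whenever $f$ vanishes outside $I$ and has $k$ bounded continuous derivatives. By a partition of unity, we may assume that $f$ is supported near a point $t\in I$.

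Take points as in (G3) for $(t,C_0)$. For all nearby points $(u_i),(v_l)$ and all $C\in\cU$, the system in (G3) has a left inverse that is a smooth function of its coefficients. Subtracting the two identities in \eqref{eq:Hpm}, we find that
\[
r_b^+(v_0)=\sum_{i,l}\lambda_{il}\,(H^+-H^-)(u_i,v_l)+O(e),
\]
where the $\lambda_{il}$ are functions of all the points with $k$ bounded continuous derivatives. Multiply by $f(v_0)$ and by a smooth probability density for the other points, concentrated near their chosen positions, and integrate. The result is $\int fr_b^+=\int\tilde g\,(H^+-H^-)+O(e)$, where $\tilde g$ is a bounded multiple of an element of $\mathcal G$. This quantity is observable.

\medskip
In all cases, $\mu_{g,C}$ is obtained by finitely many bounded multilinear operations from functions that depend continuously on $C$ for the norm $\|\cdot\|_{2q,I}$. Since $2q<R$, Lemma~\ref{lem:interp} gives the asserted continuity. \qed

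\subsection{Proof of Proposition \ref{pr:stab}}

Put $z=\|C'-C\|_*$, which is at most one, and let $\zeta$ be the sum in parentheses in the statement. Apply Proposition~\ref{pr:corr}, with reference copula $C$, to $(C,\bT)$ and to $(C',\bT')$. Subtract and take the supremum over $g$. By Lemma~\ref{lem:interp},
\[
z\le K(\zeta+\delta^{q/(q-1)})\le K'(\zeta+z^\beta),
\]
where $\beta>1$ is given by \eqref{eq:beta}. So there is a constant $z_0>0$ such that $z\le2K'\zeta$ whenever $z\le z_0$.

Since copulas are $1$-Lipschitz in each argument, the bivariate margin of \eqref{eq:H} gives
\[
z\le\|H_{C',\bT'}-H_{C,\bT}\|_\infty+2\E\rho_{\bT}+2\E\rho_{\bT'}\le\zeta+4\zeta^{1/q}.
\]
If $z>z_0$, then $\zeta$ is therefore bounded away from zero, and the inequality holds with a larger constant. \qed

\subsection{Proof of Proposition \ref{pr:match}}

Choose interior points $u_0\ne v_0$ of $I$ with $\partial_1^2C_0(u_0,v_0)\ne0$. Let $\xi$ be a $C^\infty$ function with compact support in $(0,1)$ such that $\xi(u_0)\ne0$ and $\xi(v_0)=0$. Put
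\[
\Lambda(u,v)=\xi(u)^2\partial_1^2C_0(u,v)-\xi(v)^2\partial_2^2C_0(u,v).
\]
This function vanishes on the boundary of the unit square but not at $(u_0,v_0)$. Hence $C_\tau$ is a copula for small $\tau$ and $\|\Lambda\|_*>0$. Write
\[
\bar C_\tau=\bar C_0+\tau G_1+\tau^2G_{2,\tau},
\]
where $G_{2,\tau}$ is a polynomial in $\tau$ with smooth coefficients.

An \emph{elementary term of order $|\alpha|$} is a function
\[
\prod_j\xi_j(x_j)^{\alpha_j}\,\partial^\alpha\bar C_0(\bx),\qquad\alpha\ne0,
\]
where each $\xi_j$ vanishes at $0$ and $1$ and has $C^{N+m}$-norm at most one. A \emph{bounded combination} is a series whose coefficients have a bounded sum of absolute values. Constants may depend on $N$, but not on $\eps$ or on $a\le1$.

\paragraph{First step: the orders of $G_1$ and $G_{2,\tau}$.}
By Lemma~\ref{lem:repr}, $G_{2,\tau}$ is a bounded combination of elementary terms of order at most $m$, and $m\le2q$. We show that $G_1$ is a bounded combination of elementary terms of order at most $q$.

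Let $\cL_j=\partial_j\,\xi(x_j)^2\,\partial_j$, so that $\partial_1\partial_2\Lambda=(\cL_1-\cL_2)c_0$. Grouping the terms by site, and using the notation in \eqref{eq:factor}, we find that the density of $G_1$ is
\[
\sum_{j=1}^m(f_j^-\cL_jf_j^+-f_j^+\cL_jf_j^-)=\sum_{j=1}^m\partial_j\bigl\{\xi(x_j)^2(f_j^-\partial_jf_j^+-f_j^+\partial_jf_j^-)\bigr\}.
\]
Let $Q_j^-$ and $Q_j^+$ be the conditional distribution functions, given $U_j=x_j$, of the sites to the left and to the right of $j$, with $Q_1^-=Q_m^+=1$. Then $\partial_j\bar C_0=Q_j^-Q_j^+$. The contribution of site $j$ to $G_1$ is $\xi(x_j)^2$ times
\[
Q_j^-\partial_jQ_j^+-Q_j^+\partial_jQ_j^-=\partial_j^2\bar C_0-2Q_j^+\partial_jQ_j^-=-\partial_j^2\bar C_0+2Q_j^-\partial_jQ_j^+.
\]
The function $\xi(x_j)^2\partial_j^2\bar C_0$ is a multiple of an elementary term of order $2\le q$.

If $j\le q$, use the middle expression. Apply Lemma~\ref{lem:repr}(i) to $F=Q_j^-$ and $G=\partial_jQ_j^-$, with $x_j$ as a parameter. This gives
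\[
\xi(x_j)^2Q_j^+\partial_jQ_j^-=\sum_{\emptyset\ne B\subset\{1,\dots,j-1\}}\xi(x_j)^2\phi_B(\bx_B,x_j)\,\partial_B\partial_j\bar C_0.
\]
By Lemma~\ref{lem:repr}(ii), this is a bounded combination of elementary terms of order at most $j\le q$. If $j>q$, the last expression yields in the same way terms of order at most $m-j+1\le q$.

\paragraph{Second step: a signed mixture.}
Identify a countably supported signed measure $\nu$ on vectors $\bS$ of increasing diffeomorphisms of $[0,1]$ with the operator $\nu F=\sum_{\bS}\nu(\{\bS\})\,F\circ\bS$. Products of such operators correspond to convolutions of measures.

For $1\le|\alpha|\le m$, choose a finitely supported signed measure $\omega_\alpha$ on $[-1,1]^m$ such that $\int\bm s^{\alpha'}\diff\omega_\alpha(\bm s)=\alpha!\,\ind\{\alpha'=\alpha\}$ for all $|\alpha'|<N$. Its total mass is zero. Given an elementary term, put $S_j^{\bm s}(x)=x+\eps s_j\xi_j(x)$. By Taylor's formula,
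\[
\int\bar C_0\circ\bS^{\bm s}\diff\omega_\alpha(\bm s)=\eps^{|\alpha|}\prod_j\xi_j(x_j)^{\alpha_j}\,\partial^\alpha\bar C_0+O(\eps^N).
\]
Here and below, remainders are measured in the $C^m$-norm.

Let $\tau=a\eps^q$. Then $\tau\le a\eps^{|\alpha|}$ for $|\alpha|\le q$, and $\tau^2\le a\eps^{|\alpha|}$ for $|\alpha|\le m$. By the first step, there is thus a signed measure $\nu$ of total mass zero and total variation at most $Ka$ such that
\begin{equation}\label{eq:signed}
\bar C_\tau=\bar C_0+\nu\bar C_0+O(\eps^N).
\end{equation}
It is supported on maps within $\eps$ of the identity in the $C^{N+m}$-norm.

\paragraph{Third step: two probability measures.}
Let $\sigma$ be a probability measure on the same maps with $|\nu|\le Ka\,\sigma$, and put $\pi'=N^{-1}\sum_{i=0}^{N-1}\sigma^i$. By \eqref{eq:signed},
\[
\pi'\bar C_\tau=\pi'\bar C_0+N^{-1}\sum_{i=0}^{N-1}\sigma^i\nu\bar C_0+O(\eps^N).
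\]
On the support of $\sigma$, we have $\|F\circ\bS-F\|_{C^l}=O(\eps\|F\|_{C^{l+1}})$ for $l<N+m$. Since $\sigma-1$ and $\nu$ have total mass zero, it follows that $(\sigma-1)^{N-1}\nu\bar C_0=O(\eps^N)$. Subtracting this from the term with $i=N-1$, we obtain
\[
\pi'\bar C_\tau=\pi\bar C_0+O(\eps^N),\qquad\pi=\pi'+N^{-1}\sum_{i=0}^{N-2}b_i\,\sigma^i\nu,\qquad|b_i|\le2^N.
\]
The measure $\pi$ has total mass one. Since $|\sigma^i\nu|\le Ka\,\sigma^{i+1}$, it is nonnegative as soon as $2^NKa\le1$.

Both $\pi$ and $\pi'$ are supported on maps within $N\eps$ of the identity in the supremum norm. The inverses of these maps define simple distortions $\bT$ and $\bT'$ with $H_{C_0,\bT}=\pi\bar C_0$ and $H_{C_\tau,\bT'}=\pi'\bar C_\tau$. The $C^m$-norm controls the densities. Replacing $\eps$ by $\eps/N$ completes the proof. \qed

\section{Analytical results}

\begin{lemma}\label{lem:interp}
For $C,C'\in\cC$ and $0\le j<R$, we have $\|C-C'\|_{j,I}\le K\,\|C-C'\|_*^{(R-j)/(R+q+1)}$.
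\end{lemma}

\begin{proof}
Put $f=C-C'$ and $z=\|f\|_*\le1$. Let $\omega$ be a $C^\infty$ function with compact support in $(0,1)^2$, with integral one and with vanishing moments of orders $1,\dots,R-1$. Let $\bm y\in I^2$ and $0<h\le(1-2\gamma)/2$. After reflecting the axes if necessary, $\bm y+h(0,1)^2\subset I^2$. For $|\alpha|\le j$, Taylor's formula gives
\[
\partial^\alpha f(\bm y)=\int\partial^\alpha f(\bm y+h\bm s)\,\omega(\bm s)\diff\bm s+O(h^{R-|\alpha|}).
\]
After integration by parts, the integral is that of $f$ against a function supported in $I^2$ whose $C^k$-norm is $O(h^{-2-k-|\alpha|})$. Hence $\|f\|_{j,I}\le Kh^{-j}(h^R+h^{-q-1}z)$. Take $h$ proportional to $z^{1/(R+q+1)}$, or let $h\to0$ if $z=0$.
\end{proof}

For a set $B$ of indices, we write $\partial_B=\prod_{j\in B}\partial_j$ and $\bx_B=(x_j)_{j\in B}$.

\begin{lemma}\label{lem:repr}
(i) Let $F$ be a distribution function with a positive $C^\infty$ density on $[0,1]^r$. Let $G$ be a $C^\infty$ function that vanishes at $(1,\dots,1)$ and whenever a coordinate is zero. Then
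\[
G=\sum_{\emptyset\ne B\subset\{1,\dots,r\}}\phi_B(\bx_B)\,\partial_BF,
\]
where $\phi_B$ is $C^\infty$ and vanishes on the boundary of $[0,1]^B$. If $F$ and $G$ depend smoothly on a parameter, so do the $\phi_B$.

(ii) Let $\phi$ be $C^\infty$ on $[0,1]^r$ and vanish on the boundary, and let $l\ge0$. Then $\phi(\bx)=\sum_i\lambda_i\prod_j\xi_{ij}(x_j)$, where the $\xi_{ij}$ vanish at $0$ and $1$ and have $C^l$-norm at most one, and where $\sum_i|\lambda_i|\le K\|\phi\|_{C^{l'}}$ for constants $K$ and $l'$ depending only on $l$ and $r$.
\end{lemma}

\begin{proof}
(i) Let $(\bx_B,1)$ be the point whose coordinates outside $B$ are equal to one. Define $\phi_B$, by induction on the size of $B$, through the equation
\[
G(\bx_B,1)=\sum_{\emptyset\ne B'\subset B}\phi_{B'}(\bx_{B'})\,\partial_{B'}F(\bx_B,1).
\]
This is possible because $\partial_BF(\bx_B,1)$ is a marginal density and hence positive. For $B=\emptyset$, the equation holds by assumption.

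Let $j\in B$ and $x_j\in\{0,1\}$. The terms with $j\in B'\ne B$ vanish by induction. If $x_j=1$, the terms with $j\notin B'$ add up to $G$, by the equation for $B\setminus\{j\}$. If $x_j=0$, they vanish, and so does $G$. In both cases, $\phi_B=0$. The equation for $B=\{1,\dots,r\}$ is the asserted representation.

(ii) Extend $\phi$ to a periodic function with comparable $C^{l'}$-norm and expand it in a real Fourier series. In each variable, apply the operator $\xi\mapsto\xi(x)-(1-x)\xi(0)-x\xi(1)$. This leaves $\phi$ unchanged and turns each basis function into a product of functions that vanish at $0$ and $1$. Their $C^l$-norms grow polynomially with the frequency. For $l'$ large enough, the decay of the Fourier coefficients makes the normalized series absolutely convergent, with the stated bound.
\end{proof}

\end{document}
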